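# A Gram Matrix Proof of the Compact Lifted Relaxation for Low-Rank Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cory-Wright and Pauphilet (2026) showed that a lifted relaxation of rank-constrained quadratic optimization over $n\times m$ matrices, whose moment matrix has order $n^2+nm+1$, is equivalent to a compact relaxation with coupling constraints of order $nm+1$ and $n+m$. We give a simpler proof, in which the equations to be satisfied appear as the last block column of a single Gram matrix. The proof needs no pseudoinverse, generalized Schur complement, Kronecker product, or optimality argument. It also gives a stronger conclusion: the compact feasible set is exactly the projection of the lifted one.

**Key words:** Low-rank optimization; semidefinite programming; Gram matrices

## 1. Introduction

This note concerns two semidefinite relaxations of the problem

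$$
\begin{aligned}
\min_{X\in\mathbb R^{n\times m}}\quad & \lambda\operatorname{rank}(X)+\langle H,xx^\top\rangle+\langle D,X\rangle\\
\text{s.t.}\quad & \operatorname{rank}(X)\le k,\qquad \langle Q_i,xx^\top\rangle+\langle E_i,X\rangle\le b_i\quad\forall i\in\mathcal I,
\end{aligned}
\tag{1}
$$

where $x=\operatorname{vec}(X^\top)$, the matrices $H,Q_i$ are symmetric of order $nm$, the matrices $D,E_i$ are $n\times m$, and $\lambda\ge0$, $k\in\mathbb N$.

Bertsimas et al. (2022) model the rank of $X$ by the trace of a symmetric matrix $Y$ with $Y^2=Y$ and $YX=X$. Applying the lifting of Shor (1987) to this model produces a large semidefinite program. The main theorem of Cory-Wright and Pauphilet (2026, Theorem 1) states that all second moments involving $Y$ can be removed from that program, in exchange for one small constraint of the matrix perspective type (Bertsimas et al. 2023).

Three earlier works are closest to this note. (i) Cory-Wright and Pauphilet (2026) give the only proof of their theorem that we know. They use a generalized Schur complement to lower $Y$ to its smallest feasible value, check that this does not harm the objective, and build the missing moments from a pseudoinverse by a Kronecker congruence. (ii) Han et al. (2020, Section 2) prove the analogous equivalence, between Shor's relaxation and the optimal perspective relaxation, for problems with indicator variables. (iii) Ding et al. (2011) prove equivalences between vector and matrix liftings of quadratic matrix programs. Our proof does not rely on results from these works.

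**Main contributions:** We reduce the theorem to the positive semidefiniteness of one $3\times3$ block matrix, which can be seen by inspection. The only other tool is the classical fact that a Gram matrix determines its vectors up to an orthogonal map, and we include its short proof. Since the argument never modifies $Y$, it lifts every feasible point of the compact relaxation (Theorem 1).

**Structure:** Section 2 states and proves the theorem. Section 3 gives two extensions that follow from keeping $Y$ fixed.

### 1.1. Notation

All matrices are real, and $\mathcal S^d$ is the set of symmetric matrices of order $d$. The Gram matrix of $C$ is $C^\top C$. For a matrix $A$ with $n$ rows, $v(A):=\operatorname{vec}(A^\top)$ lists those rows one after another in a column vector. For an $n\times n$ array $W$ of equally sized blocks $W^{(i,j)}$, we put $\mathcal T(W):=\sum_{i=1}^n W^{(i,i)}$. If $A$ and $B$ have rows $a_1^\top,\dots,a_n^\top$ and $b_1^\top,\dots,b_n^\top$, then

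$$
\mathcal T\big(v(A)\,v(B)^\top\big)=\sum_{i=1}^n a_ib_i^\top=A^\top B. \tag{2}
$$

We abbreviate $x:=v(X)$ and $y:=v(Y)$. Since $Y$ is symmetric, $y=\operatorname{vec}(Y)$.

## 2. Equivalence of the Lifted and Compact Relaxations

In this section, we first recall the two relaxations and the Gram matrix fact (Section 2.1). We then prove the equivalence and compare the argument with the original one (Section 2.2).

### 2.1. The Two Relaxations and a Gram Matrix Lemma

Both relaxations have variables $X\in\mathbb R^{n\times m}$, $Y\in\mathcal S^n$ and $W_{x,x}\in\mathcal S^{nm}$. They share the following objective and constraints:

$$
\begin{aligned}
\min\quad & \lambda\operatorname{tr}(Y)+\langle H,W_{x,x}\rangle+\langle D,X\rangle\\
\text{s.t.}\quad & 0\preceq Y\preceq I_n,\quad \operatorname{tr}(Y)\le k,\quad \langle Q_i,W_{x,x}\rangle+\langle E_i,X\rangle\le b_i\quad\forall i\in\mathcal I.
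\end{aligned}
\tag{3}
$$

The *lifted relaxation* adds variables $W_{x,y}\in\mathbb R^{nm\times n^2}$ and $W_{y,y}\in\mathcal S^{n^2}$, subject to

$$
M:=\begin{pmatrix}1&x^\top&y^\top\\ x&W_{x,x}&W_{x,y}\\ y&W_{x,y}^\top&W_{y,y}\end{pmatrix}\succeq0,\qquad \mathcal T(W_{x,y})=X^\top,\qquad \mathcal T(W_{y,y})=Y. \tag{4}
$$

The *compact relaxation* adds no variables. With $\Theta:=\mathcal T(W_{x,x})$, it requires

$$
W_{x,x}\succeq xx^\top,\qquad G:=\begin{pmatrix}\Theta&X^\top\\ X&Y\end{pmatrix}\succeq0. \tag{5}
$$

To pass from (5) to (4), we use the following textbook fact (cf. Horn and Johnson 2013, Theorem 7.3.11). In quantum information, the same principle is known as the unitary freedom of decompositions of a density matrix (Hughston et al. 1993).

**Lemma 1.** *Let $\Gamma\succeq0$ have order $d$, and let $C$ be a matrix with $r\ge d$ rows whose Gram matrix is a leading principal submatrix of $\Gamma$. Then $\Gamma$ is the Gram matrix of $(C\ \ B)$ for some $B$.*

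*Proof of Lemma 1.* Since $r\ge d$, we can write $\Gamma$ as the Gram matrix of some $(C'\ \ B')$ with $C'$ of the same size as $C$. Then $\|C'u\|=\|Cu\|$ for all $u$, so $C'u\mapsto Cu$ is a well-defined linear isometry between two subspaces of $\mathbb R^r$. Extend it to an orthogonal map $O$ of $\mathbb R^r$, and take $B:=OB'$. ∎

### 2.2. The Equivalence Theorem and Its Proof

**Theorem 1.** *Let $X\in\mathbb R^{n\times m}$, $W_{x,x}\in\mathcal S^{nm}$ and $Y\in\mathcal S^n$, with $Y\preceq I_n$. Then (4) holds for some $W_{x,y},W_{y,y}$ if and only if (5) holds.*

*Consequently, the compact feasible set is the projection of the lifted feasible set onto $(X,Y,W_{x,x})$. The two relaxations have the same optimal value, and the compact minimizers are exactly the projections of the lifted minimizers.*

**Remark 1.** The idea is to take the Gram matrix of $(X\ \ I_n\ \ Y)$ and simplify it using the unrelaxed constraints $X^\top Y=X^\top$ and $Y^\top Y=Y$. Writing $\Theta$ for $X^\top X$ gives the matrix $\Gamma$ below, and the compact constraints keep it positive semidefinite.

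*Proof of Theorem 1.* Assume (4). Evaluating the quadratic form of $M$ at $(-x^\top u,\,u,\,0)$ for arbitrary $u$ gives $W_{x,x}\succeq xx^\top$. Moreover,

$$
G=\sum_{i=1}^n\begin{pmatrix}W_{x,x}^{(i,i)}&W_{x,y}^{(i,i)}\\ (W_{x,y}^{(i,i)})^\top&W_{y,y}^{(i,i)}\end{pmatrix}
$$

is a sum of principal submatrices of $M$. Hence (5) holds.

Now assume (5). Decomposing $W_{x,x}-xx^\top\succeq0$ into outer products, write

$$
W_{x,x}=\sum_{t=0}^N v(X_t)\,v(X_t)^\top,\qquad X_t\in\mathbb R^{n\times m},\quad X_0=X, \tag{6}
$$

with enough zero terms that $(N+1)n\ge m+2n$. Define

$$
C:=\begin{pmatrix}X_0&I_n\\ X_1&0\\ \vdots&\vdots\\ X_N&0\end{pmatrix},\qquad
\Gamma:=\begin{pmatrix}\Theta&X^\top&X^\top\\ X&I_n&Y\\ X&Y&Y\end{pmatrix}.
$$

The matrix $\Gamma$ is obtained from $G\succeq0$ by repeating its last block row and column, and then adding $I_n-Y\succeq0$ to the middle block. Thus $\Gamma\succeq0$.

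By (2) and (6), $\sum_tX_t^\top X_t=\Theta$, so $C^\top C$ is the leading $2\times2$ block submatrix of $\Gamma$. By Lemma 1, we can append to $C$ a block column of $n\times n$ matrices $Y_0,\dots,Y_N$ so that the Gram matrix becomes $\Gamma$. The last block column of $\Gamma$ then reads

$$
\sum_{t=0}^NX_t^\top Y_t=X^\top,\qquad Y_0=Y,\qquad \sum_{t=0}^NY_t^\top Y_t=Y. \tag{7}
$$

Finally, set

$$
M:=\begin{pmatrix}1\\ v(X_0)\\ v(Y_0)\end{pmatrix}\begin{pmatrix}1\\ v(X_0)\\ v(Y_0)\end{pmatrix}^{\!\top}+\sum_{t=1}^N\begin{pmatrix}0\\ v(X_t)\\ v(Y_t)\end{pmatrix}\begin{pmatrix}0\\ v(X_t)\\ v(Y_t)\end{pmatrix}^{\!\top}\succeq0.
$$

Its first column is $(1,x,y)$, and its middle block is $W_{x,x}$ by (6). Its remaining blocks define $W_{x,y}$ and $W_{y,y}$. By (2), the first and third equations of (7) are exactly the two equalities in (4).

The remaining claims hold because (3) involves only $(X,Y,W_{x,x})$. ∎

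The implication from (4) to (5) is argued as in Cory-Wright and Pauphilet (2026), and the simplification lies in the converse. Their converse has four stages:

1. Deduce $Y\succeq X\Theta^\dagger X^\top$ from the generalized Schur complement lemma.
2. Replace $Y$ by this lower bound, using $\lambda\ge0$ and the form of the constraints on $Y$.
3. Repeat a block of the moment matrix of $X$, and apply a congruence built from $I_n\otimes(\Theta^\dagger X^\top)$.
4. Verify the first moment and the two block sums, using a Kronecker identity and the range condition $\Theta\Theta^\dagger X^\top=X^\top$.

In our proof, the first two stages disappear. We also repeat a block, but in the small matrix $G$. The three identities of the fourth stage then need no verification, since they are entries of $\Gamma$. Nothing is inverted, so a singular $\Theta$ needs no special care. The original construction does have the merit of giving a closed formula for one optimal lift.

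Decompositions such as (6) are standard. They appear in Choi (1975) and, for a related relaxation, in Cory-Wright and Pauphilet (2025, Section 2.2).

**Remark 2.** The matrices $Y_1,\dots,Y_N$ need not be symmetric. This is permitted because (4), as in the original formulation, does not identify the second moments of $Y_{ij}$ with those of $Y_{ji}$.

## 3. Examples of Extensions

This section records two consequences of the proof: (i) the objective and side constraints can be arbitrary (Section 3.1), and (ii) other variables can be lifted alongside $X$ (Section 3.2).

### 3.1. General Objectives and Constraints on the Projection Matrix

The only part of (3) used to prove that (4) and (5) are equivalent is $Y\preceq I_n$. The following is therefore immediate.

**Corollary 1.** *The two relaxations remain equivalent if their objective is replaced by any function of $(X,Y,W_{x,x})$, and if any constraints on these variables are added to both.*

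This covers an indefinite linear cost on $Y$, the equation $\operatorname{tr}(Y)=k$, and lower bounds on entries of $Y$. In each of these cases, lowering $Y$ can destroy optimality or feasibility.

**Example 1.** Let $n=m=k=1$, $X=1$, $W_{x,x}=4$ and $Y=1/2$. The original construction replaces $Y$ by $1/4$. In our proof, the completed matrix and its Gram matrix can be taken to be

$$
\begin{pmatrix}X_0&1&Y_0\\ X_1&0&Y_1\\ X_2&0&Y_2\end{pmatrix}
=\begin{pmatrix}1&1&1/2\\ \sqrt3&0&1/\sqrt{12}\\ 0&0&1/\sqrt6\end{pmatrix},
\qquad
\Gamma=\begin{pmatrix}4&1&1\\ 1&1&1/2\\ 1&1/2&1/2\end{pmatrix}.
$$

This lifts the given point, with $W_{x,y}=1$ and $W_{y,y}=1/2$.

### 3.2. Additional Lifted Variables

In sparse plus low-rank decomposition and in factor analysis, a further vector $s$ of variables is lifted together with $x$. In their supplementary material, Cory-Wright and Pauphilet (2026) treat these problems by first applying their pseudoinverse construction and then adjoining Gram vectors for the extra scalar variables. Because our proof accepts any decomposition (6), it eliminates the second moments involving $Y$ from all such models at once.

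**Corollary 2.** *Let $M'\succeq0$ have first column $(1,x,s)$, and let $W_{x,x}$ be its diagonal block indexed by $x$. If $G\succeq0$ and $Y\preceq I_n$, then $M'$ is a principal submatrix of a positive semidefinite matrix with first column $(1,x,s,y)$ whose blocks satisfy (4).*

*Proof of Corollary 2.* Subtracting from $M'$ the outer product of its first column leaves a positive semidefinite matrix with zero first row. Hence $M'=\sum_{t=0}^N u_tu_t^\top$, where $u_0=(1,x,s)$ and $u_t=(0,v(X_t),s_t)$ for $t\ge1$. After padding with zero terms, this gives a decomposition (6). Obtain $Y_0,\dots,Y_N$ satisfying (7) as before, and append $v(Y_t)$ to each $u_t$. By (2), the sum of the outer products of these longer vectors is the required matrix. ∎

## 4. Conclusion

The compact constraints make the relaxed Gram matrix of $(X\ \ I_n\ \ Y)$ positive semidefinite, and completing a factorization of that matrix supplies all the missing moments. This proves the theorem of Cory-Wright and Pauphilet in full. It also shows that their compact relaxation describes the projection of the lifted feasible set exactly, whatever the objective.
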